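# Greedy Pooling Assays: Near-Optimality without Sub-Modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy strategy for noisy adaptive group testing, which always tests the most informative pool. Abraham et al. showed that if information gain is adaptive sub-modular, then $m_1$ greedy tests collect a fraction $1-e^{-m_1/m_2}$ of the information of the best $m_2$ adaptive tests. This hypothesis fails whenever tests can err in both directions. We remove it and strengthen the conclusion in two ways. First, for independent priors bounded away from $1$, greedy with $Km$ tests collects *at least as much* information as any strategy with $m$ tests, where $K$ depends neither on $m$ nor on the number of patients. Wrong priors cost a further constant factor and an additive term. Second, we determine the exact worst-case ratio in the limit of low prevalence and many tests, for all budget ratios and error rates. At equal budgets it is always at least $3/4$. It is about $0.86$ for sensitivity $99\%$ and specificity $90\%$, compared with $1-1/e\approx0.63$.

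## 1 Introduction

A laboratory that is short of test kits can mix samples and let each result guide the next mixture. Planning the whole sequence is out of reach even for small populations, so it is natural to look only one test ahead. We ask how much this loses.

**Greedy information maximization** selects the pool whose result has the largest mutual information with the set of infected patients. It goes back to Sobel and Groll [15]. Noisy versions perform well in simulations [5, 13]. Write $\mathrm{Gr}(m)$ for the information it collects in $m$ tests, and $\mathrm{Opt}(m)$ for the adaptive optimum. Building on Golovin and Krause [6], Abraham et al. [1, Theorem 2] (see also [2]) state that

$$\mathrm{Gr}(m_1)\ge\big(1-e^{-m_1/(\alpha m_2)}\big)\,\mathrm{Opt}(m_2),\tag{1}$$

provided that information gain is adaptive sub-modular. Here $\alpha\ge1$ measures the error in the priors.

**Other Guarantees.** Chen et al. [4] avoid sub-modularity for general priors. Their budget factor is proportional to the logarithm of the number of hypotheses, which here is linear in the number of patients. Greedy has also been analyzed for locating one continuous target [10] and for queries that return counts [8]. Specially designed pooling algorithms have guarantees for exact recovery [9, 11, 14], but these do not compare greedy with the optimum at a given budget.

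**Constant Overhead.** Our main result, Theorem 2, is the unconditional bound

$$\mathrm{Gr}(m_1)\ge\min\{1,\ m_1/(Km_2)\}\,\mathrm{Opt}(m_2).$$

Unlike (1) and the bound of [4], it reaches the full optimum at a finite budget. Theorem 3 treats wrong priors.

**Exact Ratio at Low Prevalence.** Theorem 4 replaces $1-e^{-r}$, where $r=m_1/m_2$, by the best possible limiting curve. This curve is strictly larger for every $r>0$ and equals $1$ for $r\ge2$.

## 2 Preliminaries

The appendix collects the notations and contains all proofs. Logarithms are natural, $h$ is the binary entropy, and $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Model.** The *secret* $S\subseteq[n]$ contains patient $i$ independently with probability $p_i\in(0,p]$, where $p<1$. Its law is $P$. Put $z=P(S\ne\emptyset)$ and $\ell=\ln(1/z)$.

As in Algorithm 1 of [1], any pool may be tested, any number of times. A pool has status $v=1$ if it meets $S$, and $v=0$ otherwise. The result is drawn independently from $W_v$, where $W_1=\mathrm{Ber}(\mathrm{tpr})$ and $W_0=\mathrm{Ber}(1-\mathrm{tnr})$. We assume $\mathrm{tpr},\mathrm{tnr}<1$ and $\mathrm{tpr}+\mathrm{tnr}>1$.

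Strategies may be taken deterministic, by conditioning on their random seed. Greedy breaks ties by an arbitrary rule.

**Notations and Reminders.** Let $W_q=(1-q)W_0+qW_1$. Call $q$ the *probability of a pool* if the pool meets $S$ with posterior probability $q$. Testing it gains

$$f(q)=q\,\mathrm{KL}(W_1\|W_q)+(1-q)\,\mathrm{KL}(W_0\|W_q).$$

This function is smooth and strictly concave, with $f(0)=f(1)=0$ and $f'(q)=\mathrm{KL}(W_1\|W_q)-\mathrm{KL}(W_0\|W_q)$. Its maximum is the capacity $C=f(q^*)<1$, and both divergences equal $C$ at $q^*$. Put

$$D=\mathrm{KL}(W_1\|W_0)=f'(0),\qquad \Lambda=\max_T\Big|\ln\frac{W_1(T)}{W_0(T)}\Big|,\qquad F(q)=f(\min\{q,q^*\}).$$

Then $F$ is concave and non-decreasing, and concavity gives

$$C\min\{q,1-q\}\le f(q)\le\Lambda\min\{q,1-q\},\qquad Cq\le F(q)\le Dq.\tag{2}$$

Let $\mathcal F_t$ be the history of the first $t$ tests, $\mu_t$ the posterior, $\mu_t[i]=\mu_t(i\in S)$, and $z_t=\mu_t(S\neq\emptyset)$. Put

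$$\imath(s)=\ln\frac1{P(s)},\qquad X_t=\ln\frac{\mu_t(S)}{P(S)}.$$

A result $T$ on a pool of probability $q$ and status $v$ adds $\ln(W_v(T)/W_q(T))\in[-\Lambda,\Lambda]$ to $X_t$. A strategy collects information $\mathbb EX_m$ in $m$ tests. If $g_t$ denotes the largest gain available under $\mu_t$, the chain rule gives

$$\mathrm{Gr}(m)=\sum_{t<m}\mathbb Eg_t,\qquad \mathrm{Opt}(m)\le m\min\{C,Dz\}.\tag{3}$$

Posteriors have full support, so enlarging a pool strictly increases its probability. In particular, greedy pools everybody whenever $z_t\le q^*$.

## 3 Dropping Adaptive Sub-Modularity

Information gain is known not to be adaptive sub-modular in general [4]. Group testing is no exception, and (1) cannot be kept unchanged once that hypothesis is dropped.

**Proposition 1.** *Fix* $\mathrm{tpr}$ *and* $\mathrm{tnr}$.

*(i) Information gain is not adaptive sub-modular for any $n$ or any priors.*

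*(ii) With correct priors close to $1$, the ratio $m\,\mathrm{Gr}(1)/\mathrm{Opt}(m)$ can be arbitrarily small. Hence (1) can fail with $\alpha=1$.*

*(iii) With arbitrarily small priors that are wrong by a factor $\alpha$, the ratio at $m_1=m_2=1$ can be exponentially small in $\alpha$.*

The numerical check in [1] averages over the earlier test result, so it verifies ordinary sub-modularity. Our first replacement for (1) is fully explicit.

**Theorem 1.** *Let $p<\eta<1$ and $\kappa=h(\eta)/\mathrm{kl}(\eta\|p)$. For all $n,m_1,m_2\ge1$,*

$$\mathrm{Gr}(m_1)\ge\frac{1-e^{-(1-\eta)(1+\kappa)m_1/m_2}}{1+\kappa}\,\mathrm{Opt}(m_2).$$

**Remarks.** With $\eta=1/\ln(1/p)$, the factor tends to $1-e^{-m_1/m_2}$ as $p\to0$, uniformly in the budgets. For $p=10^{-3}$, $\eta=0.2$ and $m_1=m_2$, it exceeds $0.45$.

## 4 Matching the Optimal Strategy

**Theorem 2.** *There is an integer $K=K(\mathrm{tpr},\mathrm{tnr},p)$ such that, for all $n,m_1,m_2\ge1$ and all priors $p_i\le p$,*

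$$\mathrm{Gr}(m_1)\ge\min\Big\{1,\frac{m_1}{Km_2}\Big\}\,\mathrm{Opt}(m_2).$$

*In particular, $\mathrm{Gr}(Km)\ge\mathrm{Opt}(m)$ for every $m$.*

**Remarks.** The last statement says that greedy leaves no more entropy after $Km$ tests than the optimum leaves after $m$, even when that entropy is tiny. By Proposition 1(ii), the constant in the displayed bound must depend on $p$. A single constant covers all priors up to $1/2$.

The proof compares two exponentials. When $j$ patients are infected, noise forces every $m$-test strategy to leave uncertainty of order at least $je^{-\Lambda m/j}$. Once greedy runs out of balanced pools, a concave potential shrinks by a factor $1-\Omega(1/j)$ per test. A constant multiple of $m$ tests therefore suffices to catch up.

**Wrong Priors.** Suppose greedy uses the $p_i$ while the true priors are $p_i'\le p$. Let $\mathrm{Gr}'$ and $\mathrm{Opt}'$ denote information under the true priors, which the optimal strategy knows.

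**Theorem 3.** *Suppose $p_i/\alpha\le p_i'\le\alpha p_i$ for all $i$, and let $\lambda=\sum_ip_i$. There is an integer $K=K(\mathrm{tpr},\mathrm{tnr},p,\alpha)$ such that, for all $n,m\ge1$,*

$$\mathrm{Gr}'\big(K(m+\lceil\lambda^2\rceil)\big)\ge\mathrm{Opt}'(m).$$

For batches with a bounded expected number of infections, the overhead is again constant.

## 5 Solving for Low Prevalence

Put $\theta=C/D\in(0,1)$ and $J(a)=\mathrm{KL}(W_a\|W_0)=aD-f(a)$. Define

$$\rho(r)=\min\Big\{1,\ r,\ \min_{q^*\le a\le1}\frac{(1-\theta)J(a)+rC}{aD}\Big\}.$$

**Theorem 4.** *There is $K=K(\mathrm{tpr},\mathrm{tnr})$ such that, for all $n,m_1,m_2\ge1$ and all priors $p_i\le p$,*

$$\mathrm{Gr}(m_1)\ge(1-K\varepsilon)\,\rho(m_1/m_2)\,\mathrm{Opt}(m_2),\qquad \varepsilon=\big(\min\{\ln(1/p),\,m_1\}\big)^{-1/2}.\tag{4}$$

*Moreover:*

*(i) $\rho(r)\ge1-(1-r/2)_+^2>1-e^{-r}$ for every $r>0$.*

*(ii) For every $r>0$ there are instances with $p\to0$, $m_1\to\infty$ and $m_1/m_2\to r$ along which $\mathrm{Gr}(m_1)/\mathrm{Opt}(m_2)\to\rho(r)$.*

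*(iii) Inequality (4) also holds with $\min\{1,\,m_1C/(m_2C+\ell)\}$ in place of $\rho(m_1/m_2)$.*

**Illustrative Values.** By (i), $\rho(1)\ge3/4$ always. For the defaults $\mathrm{tpr}=0.99$ and $\mathrm{tnr}=0.9$ of [1], we have $C\approx0.500$ and $D\approx2.225$. Numerically, $\rho(1)\approx0.86$, and $\rho(r)=1$ for $r\ge1.41$.

**Remarks.** By (iii), greedy is asymptotically optimal at low prevalence unless the probability of any infection is exponentially small in the budget. In that exceptional case, greedy first pools everybody to learn whether anyone is infected. A better strategy uses smaller pools and learns who is infected at the same time.

## 6 Conclusion & Future Work

Greedy pooling overtakes the best adaptive strategy with a constant factor more tests, and its limiting worst-case ratio at low prevalence is $\rho$.

The constants $K$ are not optimized. For small budgets at fixed prevalence, the only numerical guarantee given here is Theorem 1, whose factor is below the conditional factor in (1). We also do not reduce the running time of greedy. It would be useful to allow limits on pool size and to remove the term $\lambda^2$ from Theorem 3.

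## References

[1] L. Abraham, G. Bécigneul, B. Coleman, B. Schölkopf, A. Shrivastava, A. Smola. Bloom origami assays: Practical group testing. arXiv:2008.02641.

[2] L. Abraham, G. Bécigneul, B. Schölkopf. Crackovid: Optimizing group testing. arXiv:2005.06413.

[3] M. Burnashev, K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

[4] Y. Chen, S. H. Hassani, A. Karbasi, A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

[5] M. Cuturi, O. Teboul, Q. Berthet, A. Doucet, J.-P. Vert. Noisy adaptive group testing using Bayesian sequential experimental design. arXiv:2004.12508.

[6] D. Golovin, A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[7] M. Gonen, M. Langberg, A. Sprintson. Group testing on general set-systems. *ISIT*, 2022.

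[8] W. Han, P. Rajan, P. Frazier, B. Jedynak. Probabilistic group testing under sum observations: A parallelizable 2-approximation for entropy loss. arXiv:1407.4446.

[9] L. Hintze, L. Krieg, O. Scheftelowitsch, H. Zhu. Noisy linear group testing: Exact thresholds and efficient algorithms. arXiv:2411.03839.

[10] B. Jedynak, P. Frazier, R. Sznitman. Twenty questions with noise: Bayes optimal policies for entropy loss. *Journal of Applied Probability*, 2012.

[11] H. Nikpey, S. Sarkar, S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. arXiv:2412.17751.

[12] R. Nowak. Noisy generalized binary search. *NIPS*, 2009.

[13] A. Sakata. Active pooling design in group testing based on Bayesian posterior prediction. arXiv:2007.13323.

[14] J. Scarlett. Noisy adaptive group testing: Bounds and algorithms. arXiv:1803.05099.

[15] M. Sobel, P. Groll. Group testing to eliminate efficiently all defectives in a binomial sample. *Bell System Technical Journal*, 1959.

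## A List of Notations

- $S$, $P$, $p$: the secret, its prior, and a bound on the $p_i$.
- $z=e^{-\ell}$: the prior probability that someone is infected.
- $f$, $F$, $C=f(q^*)$: the gain of a test, its monotone envelope, and its maximum.
- $D$, $\Lambda$: the divergence $\mathrm{KL}(W_1\|W_0)$ and the largest absolute log-likelihood ratio.
- $\mu_t$, $\mu_t[i]$, $z_t$: the posterior, its marginals, and $\mu_t(S\ne\emptyset)$.
- $g_t$: the greedy gain at time $t$.
- $\imath(s)=-\ln P(s)$ and $X_t=\imath(S)+\ln\mu_t(S)$.

## B Proofs

### B.1 Proposition 1

(i) Adaptive sub-modularity requires that the gain of a pool never increases when a further result is observed. Test patient $1$ alone repeatedly. After enough negative results, $\mu_t[1]<q^*e^{-\Lambda}$. A positive result then strictly increases this marginal and leaves it below $q^*$. The gain of $\{1\}$ therefore increases, along a history of positive probability.

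(ii) Take $N$ patients with $p_i=1-\delta$. By (2), $\mathrm{Gr}(1)\le\Lambda\delta$. Consider the routine that tests one patient alone until the sum of the values $\ln(W_0(T)/W_1(T))$ is negative or $N$ tests have been used.

For an infected patient this walk has negative drift, so the mean duration is at most an integer $c_1$ independent of $N$. For a healthy patient the drift is positive, and the walk stays non-negative forever with positive probability. By Wald's identity, the healthy and infected transcript laws satisfy $\mathrm{KL}(Q_0\|Q_1)\ge c_2N$ for a constant $c_2>0$. For small enough $\delta$, the routine thus has mean duration at most $c_1+1$ and gains at least

$$\delta\,\mathrm{KL}\big(Q_0\,\|\,\delta Q_0+(1-\delta)Q_1\big)\ge c_2N\delta/2.$$

Apply it to the patients in turn, with budget $m=(2c_1+3)N$. By Markov's inequality, each routine starts with at least $N$ tests left with probability at least $1/2$. This event is independent of that patient. Hence $\mathrm{Opt}(m)\ge c_2N^2\delta/4$, and $m\,\mathrm{Gr}(1)/\mathrm{Opt}(m)=O(1/N)$.

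(iii) Take $p_i=p$, true priors $\alpha p$, and $n=\lceil p^{-2}\rceil$, and let $p\to0$. The first greedy pool has assumed probability tending to $q^*$, so its true probability tends to $1-(1-q^*)^\alpha$. Its true gain is at most $\Lambda(1-q^*)^\alpha+o(1)$. The best pool gains $C-o(1)$. ∎

### B.2 Theorem 1

Part (a) below is a quantitative form of a known dichotomy between balanced pools and lists that probably contain the secret [7, 11].

**Lemma 1.** *Let $p<\eta<1$. Along the greedy run, let $M_t=\{i:\mu_u[i]>\eta\text{ for some }u\le t\}$.*

*(a) If $B\supseteq\{i:\mu_t[i]>\eta\}$, then $g_t\ge(1-\eta)F(\mu_t(S\not\subseteq B))$.*

*(b) $\mathrm{kl}(\eta\|p)\,\mathbb E|M_t|\le\sum_i\mathbb E\,\mathrm{kl}(\mu_t[i]\|p_i)\le\mathrm{Gr}(t)$.*

*Proof.* (a) If the complement of $B$ has probability at most $q^*$, test it. Otherwise, add its patients to a pool one at a time. The probability grows in steps of at most $\eta$, so it visits the interval $[(1-\eta)q^*,(1-\eta)q^*+\eta]$. By concavity, $f\ge(1-\eta)C$ there.

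(b) Each $\mathrm{kl}(\mu_u[i]\|p_i)$ is a non-negative submartingale, and it is at least $\mathrm{kl}(\eta\|p)$ when $\mu_u[i]>\eta$. Doob's maximal inequality gives the first bound. The second holds because $P$ is a product law and $\mathrm{Gr}(t)=\mathbb E\,\mathrm{KL}(\mu_t\|P)$. ∎

*Proof of Theorem 1.* We concatenate strategies, as in [6]. After $t$ greedy tests, run the optimal $m_2$-test strategy from its start, and call its results $Y$. Condition on $\mathcal F_t$ and put $B=\{i:\mu_t[i]>\eta\}$.

Revealing $S\cap B$ gives information at most $\sum_{i\in B}h(\mu_t[i])$. After that, each pool either surely meets $S$ or has probability at most the current probability of $S\not\subseteq B$. By Jensen's inequality, each test gains at most $F(\mu_t(S\not\subseteq B))$ on average. Lemma 1(a) now gives

$$I(S;Y\mid\mathcal F_t)\le\mathbb E\sum_{i\in B}h(\mu_t[i])+\frac{m_2\,\mathbb Eg_t}{1-\eta}.$$

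On $[\eta,1]$, the ratio $h(x)/x$ decreases and $\mathrm{kl}(x\|p)/x$ increases. Hence $h(x)\le\kappa\,\mathrm{kl}(x\|p)\le\kappa\,\mathrm{kl}(x\|p_i)$ there. By Lemma 1(b),

$$R_t:=\mathrm{Opt}(m_2)-(1+\kappa)\mathrm{Gr}(t)\le\frac{m_2\,\mathbb Eg_t}{1-\eta}.$$

Since $R_{t+1}=R_t-(1+\kappa)\mathbb Eg_t$, we get $(R_{t+1})_+\le e^{-(1-\eta)(1+\kappa)/m_2}(R_t)_+$. Iterating proves the theorem. ∎

### B.3 Theorem 2

Constants in this subsection depend only on $\mathrm{tpr}$, $\mathrm{tnr}$ and $p$.

**Lemma 2 (what every strategy misses).** *For $y\ge(\Lambda+1)m$ and integers $1\le j\le m$,*

$$\mathrm{Opt}(m)\le\mathbb E\min\{y,\imath(S)\}-\frac{1-p}{2}\,j\,e^{-\Lambda m/j}\,P(|S|\ge j).$$

*Proof.* Put $\xi(j)=\frac{1-p}{2}je^{-\Lambda m/j}$ and $\xi(0)=0$. Fix a transcript of $m$ tests and a secret $s\ne\emptyset$. Obtain a random $s'\subseteq s$ by deleting each element independently with probability $\delta$.

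Each deletion multiplies the prior by at least $1-p$. Each tested pool changes status with probability at most $\delta$, and such a change multiplies the likelihood by at least $e^{-\Lambda}$. Jensen's inequality gives

$$\ln\frac1{\mu_m(s)}\ge\ln\sum_{s''\subseteq s}\frac{\mu_m(s'')}{\mu_m(s)}\ge H(s')+\mathbb E\ln\frac{\mu_m(s')}{\mu_m(s)}\ge|s|h(\delta)+\delta|s|\ln(1-p)-\delta\Lambda m.$$

The maximum of the right side over $\delta$ is $|s|\ln(1+(1-p)e^{-\Lambda m/|s|})\ge\xi(|s|)$. Therefore, for every strategy,

$$X_m\le\min\{\Lambda m,\ \imath(S)-\xi(|S|)\}\le\min\{y,\imath(S)\}-\min\{m,\xi(|S|)\}.$$

Take expectations, using that $\xi$ is increasing and $\xi(j)\le m$. ∎

**Lemma 3 (what greedy misses).** *There is $c>0$ with the following property. For integers $k,t\ge1$ and real $y>0$, put $Z=(\min\{y,\imath(S)\}-X_t)_+$ along the greedy run. Then $Z\le b:=y+\Lambda t$, and*

$$\mathbb EZ\le(b+2k+2)\Big[e^{-ct/k}+e^{y/2-ct}+2P(|S|\ge k/2)\Big].$$

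*Proof.* The bound $Z\le b$ follows from $X_t\ge-\Lambda t$. For the expectation we use two supermartingales, in the spirit of noisy binary search [3, 12]. Both rest on the standard bound on the Bhattacharyya coefficient by total variation:

$$\beta(v,q):=\sum_T\sqrt{W_v(T)W_q(T)}\le1-\tfrac12(v-q)^2(\mathrm{tpr}+\mathrm{tnr}-1)^2.\tag{5}$$

Let $c_0=\min\{1/6,q^*,1-q^*\}$. Call a time $u$ *confident* if $g_u\le c_0C$.

*Step 1: the pool at a confident time.* Write $\mu=\mu_u$. By (2), every pool has probability at most $c_0$ or at least $1-c_0$. Let $B=\{i:\mu[i]\ge1-c_0\}$. Adding the other patients one at a time cannot jump this gap, so

$$\omega:=\max\big(\{\mu(S\not\subseteq B)\}\cup\{1-\mu[i]:i\in B\}\big)\le c_0.$$

A pool of probability at most $c_0$ avoids $B$, and any other pool meets $B$. As $f$ is strictly monotone on each side of $q^*$, greedy tests either $[n]\setminus B$ or a singleton $\{i\}\subseteq B$. Let $E_*$ be $\{S\not\subseteq B\}$ in the first case and $\{i\notin S\}$ in the second. By (2),

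$$\Lambda\,\mu(E_*)\ge g_u\ge C\omega.\tag{6}$$

*Step 2: a concave potential.* Define

$$\Psi(\mu)=\min\Big\{\sum_{i\in A}\sqrt{\mu(E_i)}+k\sqrt{\mu(S\not\subseteq A)}\Big\}.$$

The minimum is over $A\subseteq[n]$ and over choices of $E_i$ as either $\{i\in S\}$ or $\{i\notin S\}$. Taking $A=\emptyset$ shows $\Psi\le k$. Since $\Psi$ is concave, $\Psi(\mu_u)$ is a supermartingale.

Consider a confident time with $|B|\le k$. Taking $A=B$ gives $\Psi(\mu)\le2k\sqrt\omega<k\sqrt{5/6}$. Any $A$ that omits an element of $B$ costs at least $k\sqrt{5/6}$, so a minimizer has $A\supseteq B$. Fix a minimizer. Those of its events that are contained in $E_*$ cover $E_*$:

- If greedy tests $\{i\}\subseteq B$, then $E_i=E_*$.
- If greedy tests $[n]\setminus B$, then $E_*$ is the union of $\{S\not\subseteq A\}$ and the events $E_i=\{i\in S\}$ for $i\in A\setminus B$.

The corresponding terms therefore sum to at least $\sqrt{\mu(E_*)}$. By (6), this is at least $\sqrt{C/\Lambda}\,\Psi(\mu)/(2k)$.

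Let $q$ be the probability of the tested pool. Its status $v$ is constant on $E_*$, and $|v-q|\ge5/6$. For $E\subseteq E_*$, Bayes' rule gives

$$\mathbb E\big[\sqrt{\mu_{u+1}(E)}\mid\mathcal F_u\big]=\beta(v,q)\sqrt{\mu(E)}.$$

The other terms do not increase in expectation. By (5), there is $c_1>0$ with $\mathbb E[\Psi(\mu_{u+1})\mid\mathcal F_u]\le e^{-c_1/k}\Psi(\mu_u)$. If $N$ counts the confident times $u<t$ with $|B|\le k$, it follows that

$$\mathbb E\big[\Psi(\mu_t)e^{c_1N/k}\big]\le k.\tag{7}$$

*Step 3: three events.* On every run, either $N\ge t/2$, or at least $t/2$ times before $t$ are not confident, or some confident time before $t$ has $|B|>k$.

For the first event, take a minimizer $A$ for $\Psi(\mu_t)$ and put $\nu=\mu_t(S\not\subseteq A)$. Use $Z\le\ln(1/\mu_t(S))$ when $S\subseteq A$, and $Z\le b$ otherwise. Secrets contained in $A$ are atoms of the pair $(S\cap A,\mathbf 1_{S\not\subseteq A})$. Since $h(x)\le2\sqrt x$,

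$$\mathbb E[Z\mid\mathcal F_t]\le\sum_{i\in A}h(\mu_t[i])+h(\nu)+b\nu\le\Big(2+\frac{b+2}{k}\Big)\Psi(\mu_t).$$

By (7), the first event contributes at most $(b+2k+2)e^{-c_1t/(2k)}$ to $\mathbb EZ$.

At a time that is not confident, (2) gives $\min\{q,1-q\}\ge c_0C/\Lambda$. Hence, for some $c_2>0$,

$$\mathbb E\big[e^{-(X_{u+1}-X_u)/2}\mid S,\mathcal F_u\big]=\beta(v,q)\le e^{-c_2}.$$

At all other times $\beta(v,q)\le1$. So if $N'$ counts the non-confident times before $t$, then $\mathbb Ee^{c_2N'-X_t/2}\le1$. Since $Z>0$ implies $X_t<y$, the second event contributes at most $b\,e^{y/2-c_2t/2}$.

Finally, condition on the history at the first confident time with $|B|>k$. The mean of $|B\setminus S|$ is then at most $|B|/6$, so $|S|\ge k/2$ with conditional probability at least $1/2$. The third event thus has probability at most $2P(|S|\ge k/2)$. Adding the three contributions proves the lemma. ∎

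*Proof of Theorem 2.* We first find an integer $K_0$ with $\mathrm{Gr}(K_0m)\ge\mathrm{Opt}(m)$. Let $K_1=\lceil D/C\rceil$ and $\eta=(1+p)/2$. Fix an integer $K_3\ge\max\{3,\,4C/\mathrm{kl}(\eta\|p)\}$.

*Case 1: $ze^{\Lambda K_1m}\le q^*$.* For $t\le K_1m$ we have $z_t\le q^*$, so $g_t=f(z_t)\ge Cz_t$. By (3), $\mathrm{Gr}(K_1m)\ge mDz\ge\mathrm{Opt}(m)$.

*Case 2: $P(|S|\ge K_3m)\ge1/2$.* Put $t=\lceil4/(1-\eta)\rceil m$, and suppose $\mathrm{Gr}(t)<mC$. Lemma 1(b) and Markov's inequality give $\Pr(|M_t|\ge K_3m)\le1/4$. Hence $\Pr(S\not\subseteq M_u)\ge1/4$ for all $u\le t$. Lemma 1(a) and (2) give $\mathbb Eg_u\ge(1-\eta)C/4$, so $\mathrm{Gr}(t)\ge mC$, a contradiction. Thus $\mathrm{Gr}(t)\ge mC\ge\mathrm{Opt}(m)$.

*Case 3: neither holds.* Then $z\ge e^{-K_2m}$ for a constant $K_2\ge2$. So there is a largest integer $j\in[1,m]$ with $P(|S|\ge j)\ge e^{-K_2m/j}$. Put $x=m/j\ge1$.

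We claim that $P(|S|\ge K_3j)\le2^{-x}$. If $j=m$, this is the failure of Case 2. Otherwise, maximality gives

$$P(|S|\ge K_3j)\le P(|S|\ge j+1)<e^{-K_2m/(j+1)}\le e^{-x}.$$

Independence gives $P(|S|\ge u+u')\le P(|S|\ge u)P(|S|\ge u')$: reveal patients in order and stop at the $u$-th infected one. Hence $P(|S|\ge\Gamma K_3j)\le2^{-\Gamma x}$ for every integer $\Gamma\ge1$.

Apply Lemma 3 with

$$k=2\Gamma K_3j,\qquad y=\Gamma m,\qquad t=\Gamma^2m.$$

The prefactor is $O(\Gamma^2xj)$. The bracket is at most $e^{-c\Gamma x/(2K_3)}+e^{\Gamma m/2-c\Gamma^2m}+2^{1-\Gamma x}$. Since $m\ge x\ge1$, there are constants $c'>0$ and $\Gamma_0$ such that

$$\mathbb EZ\le j\,e^{-c'\Gamma x}\qquad\text{for all }\Gamma\ge\Gamma_0.\tag{8}$$

Now $\mathrm{Gr}(t)\ge\mathbb E\min\{y,\imath(S)\}-\mathbb EZ$. For $\Gamma\ge\max\{\Gamma_0,\Lambda+1\}$, Lemma 2 gives

$$\mathrm{Gr}(t)-\mathrm{Opt}(m)\ge j\Big(\frac{1-p}{2}e^{-(K_2+\Lambda)x}-e^{-c'\Gamma x}\Big).$$

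A large enough constant $\Gamma$ makes this non-negative for all $x\ge1$. As $\mathrm{Gr}$ is non-decreasing, the three cases yield $K_0$.

It remains to treat $r=m_1/m_2<K_0$. The factor $\varphi(r)$ in Theorem 1 is concave and vanishes at $0$, so $\varphi(r)\ge r\varphi(K_0)/K_0$. Take $K=\lceil K_0/\varphi(K_0)\rceil$. ∎

### B.4 Theorem 3

Constants may now depend on $\alpha$, and primes refer to the true prior. Replacing $m$ by $m+\lceil\lambda^2\rceil$, we may assume $\lambda^2\le m$. Keeping each infected patient independently with probability $1/\alpha$ shows that

$$P'(|S|\ge j)\ge\alpha^{-j}P(|S|\ge j).\tag{9}$$

The same holds with $P$ and $P'$ exchanged. In particular, $z'\le\alpha z$.

If $\alpha ze^{\Lambda K_1m}\le q^*$, then greedy pools everybody for $K_1m$ steps, and $z'_t\le q^*$ throughout. As in Case 1, $\mathrm{Gr}'(K_1m)\ge mDz'\ge\mathrm{Opt}'(m)$.

Otherwise $z\ge e^{-K_2m}$ for a suitable constant $K_2\ge2$. Case 2 cannot occur under $P$, since $\lambda\le m$ and $K_3\ge3$. Define $j,x,y,t,Z,b$ from $P$ as in Case 3, so that (8) holds.

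We have $e^{-K_2x}\le P(|S|\ge j)\le(e\lambda/j)^j$. Hence $j\le e^2\lambda$ or $j\le K_2x$. In both cases $j=O(\sqrt m)$, so $j$ and $\lambda$ are $O(x)$. Put $w=\ln(P'(S)/P(S))$. Then

$$\chi:=\mathbb E'e^w=\prod_i\Big(1+\frac{(p_i'-p_i)^2}{p_i(1-p_i)}\Big)\le e^{\alpha^2\lambda/(1-p)}\le e^{O(x)}.$$

The true posterior maximizes the expected log-probability of $S$, so $\mathrm{Gr}'(t)\ge\mathbb E'[X_t-w]$. Since $\imath'(S)=\imath(S)-w$,

$$X_t-w\ge\min\{y-w,\imath'(S)\}-Z\ge\min\{y/2,\imath'(S)\}-(w-y/2)_+-Z.$$

We have $\mathbb E'(w-y/2)_+\le\chi e^{-y/2}$. By Cauchy–Schwarz, $\mathbb E'Z\le\sqrt{\chi\,b\,\mathbb EZ}$. By (8), for large $\Gamma$ these two errors total at most $je^{O(x)-c''\Gamma x}$, where $c''>0$ and the implied constant do not depend on $\Gamma$.

For $\Gamma\ge2(\Lambda+1)$, Lemma 2 under $P'$ and (9) give

$$\mathrm{Opt}'(m)\le\mathbb E'\min\{y/2,\imath'(S)\}-je^{-O(x)}.$$

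Thus $\mathrm{Gr}'(\Gamma^2m)\ge\mathrm{Opt}'(m)$ for a large enough constant $\Gamma$. ∎

### B.5 Theorem 4

Constants now depend only on $\mathrm{tpr}$ and $\mathrm{tnr}$. Put

$$\Phi(y)=\mathbb E\big[\min\{y,\imath(S)\};\,S\ne\emptyset\big].$$

This function is concave and non-decreasing, with $\Phi(0)=0$.

The function $J$ increases from $0$ to $D$. Given $m$, let $a\in[q^*,1]$ make $J(a)$ closest to $\ell/m$. Define

$$U(m)=\min\{maD,\ \ell+mf(a)\},\qquad V(m)=\min\{mD,\ (1-\theta)\ell+mC\}.$$

**Lemma 4.** $\mathrm{Opt}(m)\le\Phi(U(m))+3z$.

*Proof.* Fix a strategy. Let $Q_s$ be the law of its results given $S=s$, and $Q_+$ their law given $S\ne\emptyset$. The information is at most $\mathbb E\,\mathrm{KL}(Q_S\|Q)$ for any law $Q$. Take

$$Q=(1-z)Q_\emptyset+\tfrac z3\big(Q_\emptyset+Q_++W_a^{\otimes m}\big).$$

The empty secret contributes at most $(1-z)\ln\frac1{1-z}\le z$.

For $s\ne\emptyset$, let $x$ be the expected fraction of tested pools that meet $s$, given $S=s$. The law $Q$ dominates each of $P(s)Q_s/3$, $Q_\emptyset/3$ and $zW_a^{\otimes m}/3$. By the chain rule,

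$$\mathrm{KL}(Q_s\|Q)\le\ln3+\min\big\{\imath(s),\ mxD,\ \ell+m[f(a)+f'(a)(x-a)]\big\}.$$

One of the last two entries is at most $U(m)$:

- If $\ell/m<J(q^*)$, the third entry is $\ell+mC=U(m)$.
- If $\ell/m>D$, the second entry is at most $mD=U(m)$.
- Otherwise $U(m)=maD=\ell+mf(a)$. Use the second entry when $x\le a$. Use the third when $x>a$, since $f'(a)\le0$.

Averaging and using $1+\ln3<3$ proves the lemma. ∎

**Lemma 5.** *If $\varepsilon=(\min\{\ln(1/p),m\})^{-1/2}$ is small enough, then $z=O(\varepsilon^2)\,\Phi(V(m))$ and*

$$\mathrm{Gr}(m)\ge(1-O(\varepsilon))\,\Phi(V(m)).$$

*Proof.* We have $V(m)\ge mC$, and $\imath(s)\ge\ln(1/p)$ for $s\ne\emptyset$. Hence $\Phi(V(m))\ge Cz/\varepsilon^2$, which is the first claim.

Assume $\varepsilon<\min\{q^*,1/2\}$, so that also $p<\varepsilon$. Use Lemma 1 with $\eta=\varepsilon$, and define

$$\tau=\inf\{t:z_t>\varepsilon\},\qquad\sigma=\inf\{t:S\subseteq M_t\},\qquad G=(D-C)(\tau\wedge m)+C(\sigma\wedge m).$$

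Before $\tau$, the set $M_t$ is empty and greedy pools everybody. Thus $\sigma\ge\tau$ on $\{S\ne\emptyset\}$.

*Step 1: the gain.* For $t<\tau$ we have $g_t=f(z_t)\ge(1-O(\varepsilon))Dz_t$. For $t\ge\tau$, Lemma 1(a) gives $g_t\ge(1-\varepsilon)C\Pr(\sigma>t\mid\mathcal F_t)$. Summing over $t<m$,

$$\mathrm{Gr}(m)\ge(1-O(\varepsilon))\,\mathbb E[G;\,S\ne\emptyset].\tag{10}$$

*Step 2: a bound on the growth of $X_t$.* We claim there is a random $R\ge0$ with $\mathbb E[R;S\ne\emptyset]=O(z/\varepsilon)$ such that, on $\{S\ne\emptyset\}$,

$$X_t\le(D-C)(t\wedge\tau)+Ct+\varepsilon t+R\qquad\text{for all }t.\tag{11}$$

Use the reference law $\widetilde W=W_0$ for tests chosen before time $\tau$, and $\widetilde W=W_{q^*}$ afterwards. Split $X_t=\Sigma_t+\Sigma'_t$, with respective increments $\ln(W_v(T)/\widetilde W(T))$ and $\ln(\widetilde W(T)/W_q(T))$.

Given $S=s\ne\emptyset$, the increments of $\Sigma_t$ lie in $[-\Lambda,\Lambda]$. Their conditional mean is $D$ before $\tau$ and $C$ afterwards. By Hoeffding's lemma,

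$$\exp\Big(\frac{2\varepsilon}{\Lambda^2}\big[\Sigma_t-(D-C)(t\wedge\tau)-Ct-\varepsilon t\big]\Big)$$

is a supermartingale. By the maximal inequality, the supremum of the bracket has conditional mean at most $\Lambda^2/(2\varepsilon)$.

For $t\le\tau$ we have $\Sigma'_t=\ln\frac{1-z_t}{1-z}\le1$, because either $\tau=0$ or $z\le1/2$. From time $\tau$ on, $e^{\Sigma'_t-\Sigma'_\tau}$ is an $(\mathcal F_t)$-martingale. Two further uses of the maximal inequality give

$$\mathbb E\Big[\sup_{t\ge\tau}(\Sigma'_t-\Sigma'_\tau);\ \tau<\infty\Big]\le\Pr(\tau<\infty)\le z/\varepsilon.$$

Take $R$ to be $1$ plus the two suprema, with the second set to $0$ when $\tau=\infty$. This proves (11).

*Step 3: the uncertainty left at $\sigma$.* Put $\Delta=\ln(1/\mu_\sigma(S))$ on $\{S\ne\emptyset,\ \sigma\le m\}$, and $\Delta=0$ elsewhere. With $M_{-1}=\emptyset$, let $\mathcal A_t$ be the family of sets $s\subseteq M_t$ with $s\not\subseteq M_{t-1}$. Then

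$$\mathbb E\Delta=\mathbb E\sum_{t\le m}\sum_{s\in\mathcal A_t}\mu_t(s)\ln\frac1{\mu_t(s)}.$$

The inner sum vanishes unless $M_t\ne M_{t-1}$, which happens at most $|M_m|$ times. By concavity, it is at most $\mu_t(\mathcal A_t)|M_t|\ln2+1/e$. The events $\{S\in\mathcal A_t\}$ are disjoint, so $\mathbb E\Delta\le(\ln2+1/e)\,\mathbb E|M_m|$.

Also $\mathrm{kl}(\varepsilon\|p)\ge\varepsilon\ln(1/p)-1\ge1/(2\varepsilon)$. Lemma 1(b) therefore yields

$$\mathbb E\Delta\le4\varepsilon\,\mathrm{Gr}(m).\tag{12}$$

*Step 4: comparison.* On $\{S\ne\emptyset\}$ we have

$$\min\{\imath(S),V(m)\}\le(1+\varepsilon/C)\,G+R+\Delta+\ln(1/\varepsilon).\tag{13}$$

To see this, note that $\sigma\wedge m\le G/C$ and consider three cases.

- If $\sigma\le m$, apply (11) to $\imath(S)=X_\sigma+\Delta$.
- If $\tau>m$, then $G=mD\ge V(m)$.
- If $\tau\le m<\sigma$, then $X_\tau=\ln(z_\tau/z)\ge\ell-\ln(1/\varepsilon)$, because the first $\tau$ tests pool everybody. So (11) gives $\ell\le D\tau+\varepsilon m+R+\ln(1/\varepsilon)$. Substitute this into $V(m)\le(1-\theta)\ell+mC$.

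Take expectations in (13) and use (10) and (12):

$$\Phi(V(m))\le(1+O(\varepsilon))\,\mathrm{Gr}(m)+O(z/\varepsilon).$$

The last term is $O(\varepsilon)\Phi(V(m))$ by the first claim. ∎

*Proof of (4) and (iii).* By enlarging $K$, we may assume that $\varepsilon$ is small. Write $U=U(m_2)$, $V=V(m_1)$ and $r=m_1/m_2$. Concavity gives $\Phi(V)\ge\min\{1,V/U\}\,\Phi(U)$. Lemmas 4 and 5 then imply

$$\mathrm{Gr}(m_1)\ge(1-O(\varepsilon))\min\{1,V/U\}\,\mathrm{Opt}(m_2).$$

Since $V\ge m_1C$ and $U\le\ell+m_2C$, this proves (iii).

For (4), note that $m_1D/U\ge r$. It remains to show that $((1-\theta)\ell+m_1C)/U\ge\rho(r)$. Write

$$\psi(a)=\frac{(1-\theta)J(a)+rC}{aD}.$$

If $J(q^*)\le\ell/m_2\le D$, the ratio equals $\psi(a)$. If $\ell/m_2>D$, it is at least $\psi(1)$. If $\ell/m_2<J(q^*)$, then $U=\ell+m_2C$. On this last range the ratio is monotone in $\ell$, so it lies between its end values $r$ and $\psi(q^*)$. ∎

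*Proof of (i).* We have $J(a)\ge aD-C$. If $r\le1-\theta$, then $\psi(a)\ge r(J(a)+C)/(aD)\ge r$. Otherwise,

$$\psi(a)\ge1-\theta+\frac{\theta(r-1+\theta)}{a}\ge1-\theta(2-r-\theta)\ge1-(1-r/2)_+^2.$$

Also $\min\{1,r\}\ge1-(1-r/2)_+^2$. The strict inequality follows from $(1-r/2)_+<e^{-r/2}$. ∎

*Proof of (ii).* In view of (4), it suffices to give, for each term in the definition of $\rho(r)$, instances whose limiting ratio is at most that term.

For the term $1$, take one patient. Both $\mathrm{Gr}$ and $\mathrm{Opt}$ tend to $h(p)$ as the budgets grow, so we may let $p\to0$ slowly.

For the other terms, fix $a\in[q^*,1]$. Write $m=m_2$ and $m_1=\lceil rm\rceil$. Take $n$ identical patients with $\ell=mJ(a)$. We let $m\to\infty$, with $n$ growing sufficiently fast in terms of $m$.

*The optimum.* During any $m$ tests, every posterior marginal conditioned on $S\ne\emptyset$ is at most $e^{\Lambda m}p/z$. For fixed $m$, this tends to $0$ as $n\to\infty$. We can therefore always choose a pool whose probability conditioned on $S\ne\emptyset$ is $a+o(1)$. Given $S\ne\emptyset$, the information then tends to $mf(a)$, and the law of the results tends to $W_a^{\otimes m}$.

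Let $\Xi$ be the log-likelihood ratio of $W_a^{\otimes m}$ against $W_0^{\otimes m}$. Under the former it has mean $\ell$ and variance $O(m)$. The limiting information about the event $\{S\ne\emptyset\}$ is at least

$$z\,\mathrm{KL}\big(W_a^{\otimes m}\,\big\|\,(1-z)W_0^{\otimes m}+zW_a^{\otimes m}\big)\ge z\big(\mathbb E\min\{\ell,\Xi\}-\ln2\big)\ge z\big(\ell-O(\sqrt m)\big).$$

By the chain rule and $J(a)+f(a)=aD$,

$$\mathrm{Opt}(m)\ge zm\,(aD-o(1)).$$

*Greedy.* It pools everybody until the first time $\tau^*$ with $z_t>q^*$. Given $S\ne\emptyset$, these tests carry no information about $S$. Hence

$$\mathrm{Gr}(m_1)\le h(z)+zC\,\mathbb E\big[(m_1-\tau^*)_+\mid S\ne\emptyset\big].$$

Given $S\ne\emptyset$, the log-odds of $z_t$ follow a random walk with drift $D$ until $\tau^*$. So $\tau^*/m\to J(a)/D$ in probability. Using $h(z)\le z(\ell+1)$ and (3),

$$\frac{\mathrm{Gr}(m_1)}{zm}\le\min\big\{rD,\ J(a)+C(r-J(a)/D)_+\big\}+o(1)=\min\big\{rD,\ (1-\theta)J(a)+rC\big\}+o(1).$$

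The limiting ratio is thus at most $\min\{r/a,\psi(a)\}$. This gives the term $\psi(a)$ for every $a$, and the term $r$ at $a=1$. ∎
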